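\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\err}{\mathcal{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\title{Optimal Sample-Size Invariance for Standardised Tail Plots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An extreme value regression model can be checked by overlaying residual curves from many regions of the covariate domain. The regions hold different numbers of observations, so such a plot needs uncertainty bands that do not depend on the sample size. The standardised tail plot of Mackay, Richards and Jonathan supplies log-gamma bands for the $k$-th most extreme of $n$ observations, but these are accurate only when $k/n$ is small. We determine how far this invariance can be taken, for independent hold-out data from a correct, continuous model. If the exponential scale is replaced by the scale with survivor function $\sech^2(t/2)$, the same log-gamma approximation has total variation error at most $(k/n)^{3/2}(n-k+1)^{-1/2}$, for all $1\le k\le n$. For $k\ge2$, no detrended QQ plot has an error of smaller order uniformly over the sample sizes from $n$ upwards, whatever its scale, plotting positions and reference distribution. When $k$ and $n-k$ both diverge we find the exact minimax constant, which the new scale attains. For simultaneous bands over the first $k\ge2$ ranks, every plot that applies an increasing transformation to each order statistic separately has an error of order at least $k/n$. The new scale attains this order too.
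\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

Regression models for extremes describe how the upper tail of a response changes with covariates. They range from parametric threshold models \citep{davison1990} to additive models \citep{chavez2005} and neural networks. A flexible model may fit well in one part of the covariate domain and badly in another, so it is natural to divide the domain into bins and examine the residuals in each. When there are hundreds of bins, the resulting curves have to share one plot and one set of uncertainty bands.

\citet{mackay2026} designed the \textit{standardised tail plot} for this purpose. It is a detrended quantile-quantile (QQ) plot on the exponential scale. At a fixed rank $k$, its ordinate has a log-gamma limit as the bin size $n$ grows, so one band serves all large bins. The authors regard the approximation as adequate for $n/k\gtrsim10$. In a bin of ten or twenty exceedances, this covers only one or two points of the curve. Three questions arise: i) whether another scale makes the bands accurate over more of the curve; ii) how small the error can be made by any choice of scale; and iii) whether the answer changes for bands meant to contain the whole curve.

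This paper answers all three. We show that a hyperbolic scale reduces the error of the log-gamma approximation from order $k/n$ to order
\begin{equation}\label{eq:rate}
 \frac{(k/n)^{3/2}}{\sqrt{n-k+1}},
\end{equation}
with an explicit bound at every rank and sample size. The error therefore vanishes whenever $n-k\to\infty$, a condition that includes extreme, intermediate and central ranks. Our main result is a matching lower bound for all $2\le k\le n$. It applies to every strictly increasing scale, which may depend on the rank and need not be smooth, and to every choice of plotting positions and reference distribution. When $k$ and $n-k$ diverge, the upper and lower bounds agree in the leading constant. For simultaneous bands, by contrast, no increasing transformation of the individual order statistics improves on the order $k/n$ when $k\ge2$.

Section~\ref{sec:existing} reviews existing plots and the known rates of convergence. Section~\ref{sec:plot} introduces the \textit{hyperbolic tail plot} and bounds its error. Section~\ref{sec:limits} gives the lower bounds, and shows that the hyperbolic scale is essentially the only fixed scale that works at all central ranks. Section~\ref{sec:examples} contains examples and Section~\ref{sec:conclusions} concludes. All proofs are collected in Appendix~\ref{app:proofs}.

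%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Existing standardisations}\label{sec:existing}

\subsection{Diagnostic plots for regional residuals}

We work throughout under the null hypothesis that the fitted conditional distribution is continuous and correct, and that it is evaluated on independent hold-out observations. The fitted exceedance probabilities in a bin of size $n$ are then independent $\mathrm{U}(0,1)$ variables. Write their ordered values as $Q_{1,n}\le\cdots\le Q_{n,n}$, so that rank one is the most extreme and $Q_{k,n}\sim\mathrm{Beta}(k,n-k+1)$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. For fixed $k$, the variable $nQ_{k,n}$ converges in distribution to $\Gamma_k$ \citep[Theorem~3.1]{mackay2026}.

The standardised tail plot displays the exponential residuals
\begin{equation*}
 D_{k,n}=\log Q_{k,n}+H_n-H_{k-1},
\end{equation*}
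where $H_k$ is the $k$-th harmonic number. Its bands are quantiles of $D_{k,\infty}=\log\Gamma_k+\gamma-H_{k-1}$, where $\gamma$ is Euler's constant. Both variables have mean zero, but
\begin{equation}\label{eq:varratio}
 \frac{\Var(D_{k,n})}{\Var(D_{k,\infty})}=\frac{\sum_{j=k}^n j^{-2}}{\sum_{j=k}^\infty j^{-2}}.
\end{equation}
This ratio tends to $1-\rho$ when $k/n\to\rho$, so the bands are too wide away from the tail.

The worm plot \citep{buuren2001} is a detrended QQ plot on the normal scale. The stabilised probability plot \citep{michael1983} uses an arcsine scale, which equalises variances across the central ranks of a single sample. In both, the bands depend on $n$. The \textit{normalised residual plot} of \citet{mackay2026} transforms each $Q_{k,n}$ to an exactly standard normal variable. Its pointwise bands are exact, but its vertical scale changes from bin to bin. It thus shows the significance of a deviation, and no longer shows its size in common units.

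\subsection{Requirements for a common band}\label{sec:requirements}

This comparison suggests four properties for an overlaid plot:
\begin{enumerate}[label=(\alph*),noitemsep]
 \item The ordinate at rank $k$ is a non-random, strictly increasing function of $Q_{k,n}$;
 \item At each rank, the vertical distance between two given exceedance probabilities is the same for all $n$;
 \item A pointwise band has the same coverage for all $n$; and
 \item A simultaneous band has the same coverage for all $n$.
\end{enumerate}
We call a plot with property (a) \textit{rank-wise}. Up to the sign of the vertical axis, all the plots above are rank-wise. Properties (a) and (b) hold together exactly when the ordinate has the form $g_k(Q_{k,n})-c_{k,n}$, for strictly increasing scales $g_k$ and plotting positions $c_{k,n}$. We call any such plot a \textit{detrended QQ plot}. Our aim is to find how nearly a detrended QQ plot can satisfy (c), and how nearly a rank-wise plot can satisfy (d).

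\subsection{Rates of convergence and transformations}

Choosing a scale amounts to choosing a parent distribution for the order statistics. For uniform and exponential parents, the $k$ most extreme values are within $O(k/n)$ of their joint limit in total variation \citep{reiss1981,reiss1989}. \citet{falk1989} showed that generalised Pareto parents give the best attainable rate of joint convergence. \citet{falk1990} showed that, among ultimately continuous and strictly increasing parents, only those with a generalised Pareto tail allow the $k$-th largest value to approach its limit for every $k=o(n)$. These results seem to single out the exponential scale. However, they use normalising constants that are common to all ranks, whereas a QQ plot may choose its plotting position separately at each rank.

With that freedom, the classical expansion of \citet{wise1950} gives an error $O(n^{-2})$ for fixed $k$ on the Gumbel scale $\log\{-\log(1-u)\}$, which is exact at $k=1$. The order \eqref{eq:rate} is therefore not new as an upper bound at a fixed rank. Its validity at all ranks on one scale, and the lower bounds, appear to be new.

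The function we use as a scale is also classical. It is the variance-stabilising transformation for negative binomial sampling \citep{anscombe1948}, and it makes the corresponding likelihood approximately data-translated in the sense of \citet{box1973}. \citet{lindley1958} identified the exponential families that can be transformed exactly into location families, and \citet{efron1982} studied diagnostics for approximate transformability. We know of no earlier quantitative lower bound, over all monotone scales, for the present problem.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hyperbolic tail plots}\label{sec:plot}

\subsection{Outline}

For a smooth scale $g$ and $u\approx k/n$, the delta method gives $\Var\{g(Q_{k,n})\}\approx g'(u)^2u^2(1-u)/k$. This is free of $n$ when $g'(u)=1/(u\sqrt{1-u})$. Section~\ref{sec:scale} defines the resulting plot, and Section~\ref{sec:finite} shows that the whole distribution of its ordinate is stabilised, even in small samples.

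\subsection{Scale and plotting positions}\label{sec:scale}

Define the \textit{hyperbolic scale}
\begin{equation}\label{eq:h}
 h(u)=\log\frac{1-\sqrt{1-u}}{1+\sqrt{1-u}}=\log u-2\log\left(1+\sqrt{1-u}\right),\qquad 0<u\le1.
\end{equation}
It satisfies $h'(u)=1/(u\sqrt{1-u})$, and if $U$ is uniform then $\Pr\{-h(U)>t\}=\sech^2(t/2)$ for $t\ge0$. As $u\to0$ we have $h(u)=\log(u/4)+O(u)$. In the far tail, vertical distances can therefore still be read as log ratios of return periods.

Put $u_{k,n}=k/(n+\tfrac12)$, and define the \textit{hyperbolic residual} and its limit by
\begin{equation*}
 R_{k,n}=h(Q_{k,n})-h(u_{k,n}),\qquad R_{k,\infty}=\log(\Gamma_k/k).
\end{equation*}
The \textit{hyperbolic tail plot} draws, for each bin, the curve through the points
\begin{equation*}
 \left\{\left(k,\;R_{k,n}+\log k+\gamma-H_{k-1}\right):k=1,\dots,n\right\}.
\end{equation*}
The added constant turns $R_{k,\infty}$ into $D_{k,\infty}$, so the bands of \citet{mackay2026} are used unchanged.

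Exactly unbiased plotting positions are also available. Integrating $h'(u)\Pr(Q_{k,n}\le u)$ over $(0,1)$ gives
\begin{equation*}
 t_{k,n}:=-\E[h(Q_{k,n})]=\sum_{j=k}^n\binom nj\int_0^1u^{j-1}(1-u)^{n-j-1/2}\dd u
 =\sum_{j=k}^n\frac1j\prod_{i=n-j+1}^n\frac{2i}{2i-1},
\end{equation*}
which is the analogue of $H_n-H_{k-1}$.

\subsection{Finite-sample distributions}\label{sec:finite}

Write $\TV(X,Y)=\sup_B|\Pr(X\in B)-\Pr(Y\in B)|$. With $v_{k,n}=\sqrt{1-u_{k,n}}$, let
\begin{equation}\label{eq:mu}
 \mu_{k,n}=\frac{u_{k,n}^{3/2}}{4(1+v_{k,n})^2\sqrt{n-k+1/2}},\qquad
 \delta_{k,n}=\frac{2\mu_{k,n}}{1+v_{k,n}}.
\end{equation}
Both quantities are within absolute constant factors of \eqref{eq:rate}, and neither exceeds it.

\begin{theorem}\label{thm:upper}
For all $1\le k\le n$, the residual $R_{k,n}$ is stochastically smaller than $R_{k,\infty}$, and
\begin{equation*}
 \TV(R_{k,n},R_{k,\infty})\le\delta_{k,n}.
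\end{equation*}
\end{theorem}

Hence every pointwise band in the hyperbolic tail plot has coverage within $\delta_{k,n}$ of its nominal value. Unbiased positions are preferable when curves are averaged over bins, and they cost at most a constant factor.

\begin{corollary}\label{cor:unbiased}
For all $1\le k\le n$, the residual $h(Q_{k,n})+t_{k,n}$ has mean zero and is within total variation distance $3\delta_{k,n}$ of $D_{k,\infty}$.
\end{corollary}

Appendices~\ref{app:upper} and~\ref{app:unbiased} contain the proofs. They rest on an exact identity: the logarithmic derivatives of the densities of $R_{k,n}$ and $R_{k,\infty}$ differ by a function of constant sign, which has a double zero at their common mode.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Limits of standardisation}\label{sec:limits}

\subsection{Outline}

The delta method does not show that $h$ is the best scale. An irregular scale tuned to one rank might remove the remaining skewness, or a different reference distribution might absorb it. Section~\ref{sec:pointwise} shows that neither device improves the order of the error. Section~\ref{sec:unique} considers scales that are common to all ranks, and Section~\ref{sec:simultaneous} turns to simultaneous bands.

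\subsection{Pointwise bands}\label{sec:pointwise}

Fix a rank $k$ and a minimum bin size $n\ge k$. A \textit{standardisation} consists of a strictly increasing scale $g:(0,1)\to\RR$, real plotting positions $(c_m)_{m\ge n}$, and a reference distribution function $L$. All three may depend on $k$ and $n$. Its \textit{error} is
\begin{equation*}
 \sup_{m\ge n}\;\sup_{y\in\RR}\;\bigl|\Pr\{g(Q_{k,m})-c_m\le y\}-L(y)\bigr|.
\end{equation*}
Let $\err_{k,n}$ be the infimum of the error over all standardisations. Let $\err^{\mathrm{lg}}_{k,n}$ be the infimum when $L$ is the log-gamma distribution function of $R_{k,\infty}$, or equivalently that of $D_{k,\infty}$.

\begin{theorem}[Minimax error of detrended QQ plots]\label{thm:lower}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item There is an absolute constant $c>0$ such that, for all $2\le k\le n$,
\begin{equation*}
 c\,\mu_{k,n}\le\err_{k,n}\le\err^{\mathrm{lg}}_{k,n}\le2\mu_{k,n}.
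\end{equation*}
\item Let $\omega\approx0.2785$ solve $\omega e^{1+\omega}=1$, and put $\kappa=2\omega/(3\sqrt{2\pi})\approx0.0741$. If $k\to\infty$ and $n-k\to\infty$, then
\begin{equation*}
 \err^{\mathrm{lg}}_{k,n}\sim\kappa\,\mu_{k,n},\qquad \err_{k,n}\sim\tfrac12\kappa\,\mu_{k,n}.
\end{equation*}
Both values are attained asymptotically on the scale $g=h$, with plotting positions $c_m=h(u_{k,m})-2(1+\omega)\mu_{k,m}/(3\sqrt k)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Rank one must be excluded from (a), because the Gumbel scale is exact there. For $k\ge2$, the error can tend to zero if and only if $n-k\to\infty$. Thus the last few ranks of a bin, where the bound of Theorem~\ref{thm:upper} does not vanish, cannot be standardised on any scale. Part (b) shows that abandoning the log-gamma bands gains asymptotically a factor of two and no more. The lower bound for $\err^{\mathrm{lg}}_{k,n}$ in (b) uses only two bin sizes.

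\subsection{Uniqueness of the scale}\label{sec:unique}

In practice a single scale is used at all ranks. Let $\err_{k,n}(g)$ denote the infimum of the error over plotting positions and reference distributions, for a given scale $g$.

\begin{proposition}[Uniqueness]\label{prop:unique}
Let $g:(0,1)\to\RR$ be a fixed continuous, strictly increasing function. Then $\err_{k,\lceil k/\rho\rceil}(g)\to0$ as $k\to\infty$, for every $\rho\in(0,1)$, if and only if $g=\alpha h+\beta$ for some $\alpha>0$ and $\beta\in\RR$.
\end{proposition}

The proof, in Appendix~\ref{app:unique}, does not assume differentiability. In particular, no choice of plotting positions or bands standardises the exponential, Gumbel, normal or arcsine scale at all central ranks.

\subsection{Simultaneous bands}\label{sec:simultaneous}

We now drop property (b). Consider any rank-wise plot, with ordinates $g_{j,m}(Q_{j,m})$ in a bin of size $m$. A \textit{simultaneous band} for the first $k$ ranks is a list of limits $-\infty\le a_j\le b_j\le\infty$, and its coverage in that bin is
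\begin{equation*}
 \pi_m(a,b)=\Pr\{a_j\le g_{j,m}(Q_{j,m})\le b_j\text{ for }j=1,\dots,k\}.
\end{equation*}
Define the \textit{band error} of the plot by
\begin{equation*}
 \mathcal S_{k,n}=\sup_{l,m\ge n}\;\sup_{a,b}\;|\pi_l(a,b)-\pi_m(a,b)|.
\end{equation*}

\begin{theorem}[Minimax order for simultaneous bands]\label{thm:joint}
There are absolute constants $c,C>0$ such that, for all $2\le k\le n$:
\begin{enumerate}[label=(\alph*),noitemsep]
\item every rank-wise plot has $\mathcal S_{k,n}\ge c\,k/n$;
\item the hyperbolic tail plot has $\mathcal S_{k,n}\le C\,k/n$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:joint} gives the proof. Part (a) applies in particular to the normalised residual plot, despite its exact margins. Together with the bound of \citet{reiss1981}, it shows that the exponential scale already has the optimal order for property (d). By part (b), the hyperbolic scale has the optimal order for (c) and (d) at the same time.

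%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sec:examples}

\subsection{Small bins}

Table~\ref{tab:bounds} evaluates \eqref{eq:varratio} and \eqref{eq:mu}; no simulation is involved. At the median rank of a bin of size 100, a nominal 95\% band in the hyperbolic tail plot is crossed with probability between $0.045$ and $0.055$. On the exponential scale, the equal-tailed band at the median rank is crossed with limiting probability $2\Phi(-1.96\sqrt2)\approx0.006$, where $\Phi$ is the standard normal distribution function.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\hline
$(n,k)$ & $(10,1)$ & $(10,5)$ & $(100,10)$ & $(100,50)$ & $(100,90)$\\
\hline
Variance ratio \eqref{eq:varratio} & 0.94 & 0.57 & 0.91 & 0.51 & 0.11\\
Bound $\delta_{k,n}$ & 0.00065 & 0.014 & 0.00023 & 0.0050 & 0.057\\
\hline
\end{tabular}
\caption{Top: variance of the exponential residual relative to that assumed by the log-gamma bands. Bottom: bound on the total variation error of the same bands on the hyperbolic scale, rounded up.}
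\label{tab:bounds}
\end{table}

There is also a gain at ranks where the exponential scale is considered adequate. We have $\Pr(D_{1,n}>\gamma+\log w)=(1-we^{\gamma-H_n})_+^n$, with limit $e^{-w}$. For $n=10$ and $w=2.7$ these differ by more than $0.015$, which is over twenty times $\delta_{1,10}$.

\subsection{A plot that is not rank-wise}

Property (a) cannot be omitted from the lower bounds. Put $Y_j=-\log(1-Q_{j,n})$, and form the total time on test $Y_1+\cdots+Y_{k-1}+(n-k+1)Y_k$ of \citet{epstein1953}. Normalised exponential spacings are independent unit exponential variables, so these totals have the joint law of $(\Gamma_1,\dots,\Gamma_n)$ for every $n$. A plot of them satisfies (c) and (d) exactly. However, its $k$-th ordinate mixes the first $k$ order statistics, so it no longer compares a single observed quantile with the model.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:conclusions}

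The restriction of the standardised tail plot to small $k/n$ is a consequence of the exponential scale. After a closed-form change of scale, the same bands are asymptotically exact whenever $n-k\to\infty$. At every rank above one, the remaining error has the smallest order possible for a detrended QQ plot, and the error of simultaneous bands has the smallest order possible for a rank-wise plot.

These results concern calibration under the null hypothesis, with independent hold-out data. They make no claim about power, dependent observations or residuals computed on training data. We have not found the exact constants for simultaneous bands, or for pointwise bands when $k$ or $n-k$ stays bounded.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Proofs}\label{app:proofs}

\subsection{Preliminaries for results in Section~\ref{sec:plot}}

We omit the subscripts $k$ and $n$ where no confusion can arise. Let $P_n$ and $p_n$ be the distribution function and density of $R_{k,n}$, including $n=\infty$. Put $W=\exp(R_{k,n})$, $W_\infty=\Gamma_k/k$, and
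\begin{equation*}
 A=e^{-h(u_{k,n})}=\frac{1+v}{1-v},\qquad \varepsilon=\varepsilon_n=\frac1{A^2-1},\qquad J(w)=\frac{k(w-1)^2}{A^2-w^2}.
\end{equation*}
Then $0<W<A$. Since $kv^2=u(n-k+\frac12)$, the quantities in \eqref{eq:mu} are
\begin{equation*}
 \mu=\frac{\varepsilon}{\sqrt k},\qquad \delta=\frac1{\sqrt k\,A(A-1)}\le2\mu.
\end{equation*}
In particular, $\mu_{k,n}$ decreases in $n$.

With $w=e^x$ we have $p_\infty(x)=p_\infty(0)\exp\{-k(w-1-\log w)\}$. By Stirling's formula, $p_\infty(0)\le\sqrt{k/(2\pi)}$, and the two sides are asymptotically equal. If $y=\sqrt k\,|w-1|$, then $k(w-1-\log w)\ge y^2/\{2(1+y)\}\ge(y-1)/2$. Hence
\begin{equation}\label{eq:envelope}
 p_\infty(x)\le\sqrt k\,\exp\left(-\tfrac12\sqrt k\,|e^x-1|\right).
\end{equation}

The following inequality is of the type studied by \citet{bobkov1999}. We include a proof to obtain the constant.

\begin{lemma}\label{lem:logconcave}
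If a distribution function $F$ has a log-concave density $f$ and standard deviation $\sigma$, then $F(1-F)\le\sigma f$ in the interior of the support.
\end{lemma}

\begin{proof}
The function $I=f\circ F^{-1}$ is positive on $(0,1)$. It is concave, because $I'=(\log f)'\circ F^{-1}$. So $I$ is the infimum of its affine majorants $\ell(t)=\alpha(1-t)+\beta t$ with $\alpha,\beta>0$ and $\alpha\ne\beta$. Fix such a majorant and write $\beta/\alpha=e^{2y}$. Since $(F^{-1})'\ge1/\ell$, the increments of $F^{-1}$ dominate those of $(\log\ell)/(\beta-\alpha)$. Thus, for $U$ uniform,
\begin{equation*}
 (\beta-\alpha)^2\sigma^2\ge\Var\{\log\ell(U)\}=1-\frac{y^2}{\sinh^2y}\ge\tanh^2(y/2),
\end{equation*}
where the last step uses $|y|\le2|\sinh(y/2)|$. This says that $\sigma\ge(\sqrt\alpha+\sqrt\beta)^{-2}$. By the Cauchy--Schwarz inequality,
\begin{equation*}
 \frac{\ell(t)}{t(1-t)}=\frac\alpha t+\frac\beta{1-t}\ge(\sqrt\alpha+\sqrt\beta)^2\ge\frac1\sigma.
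\end{equation*}
Taking the infimum over $\ell$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The argument uses the density approach to Stein's method \citep[see, e.g.,][]{ley2013}.

\begin{proof}
Inverting \eqref{eq:h} gives $Q_{k,n}=4AW/(A+W)^2$. A change of variables in the beta density then gives, for $w=e^x<A$,
\begin{equation*}
 p_n(x)\propto w^k(A-w)^{2n-2k+1}(A+w)^{-2n-1}.
\end{equation*}
The choice of $u_{k,n}$ means that $4A(n+\frac12)=k(A+1)^2$. Therefore
\begin{equation}\label{eq:score}
 -\frac{p_n'(x)}{p_n(x)}=k\,\frac{(A+1)^2w-(A+w)^2}{A^2-w^2}
 =\frac{k(w-1)(A^2-w)}{A^2-w^2}=k(w-1)+wJ(w).
\end{equation}
Since $-p_\infty'/p_\infty=k(w-1)$ and $J\ge0$, the ratio $p_n/p_\infty$ is non-increasing on $\RR$. This proves the stochastic ordering, and shows that the total variation distance equals $\sup_a\{P_n(a)-P_\infty(a)\}$.

The density $p_n$ is $O(w^k)$ as $w\to0$, and vanishes at least linearly at $w=A$. So, if $f$ is locally Lipschitz on $(0,A]$ and $|f(w)|+w|f'(w)|=O(w^{-1/2})$, integration by parts gives
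\begin{equation}\label{eq:parts}
 \E[Wf'(W)]=\E\bigl[f(W)\{k(W-1)+WJ(W)\}\bigr].
\end{equation}
Take $f(w)=(w-1)\chi(w)$ with $\chi\ge0$. By \eqref{eq:score} and $W<A$,
\begin{equation}\label{eq:chi}
 \E[Wf'(W)]=\E[\chi(W)J(W)(A^2-W)]\ge A(A-1)\,\E[\chi(W)J(W)].
\end{equation}
The choice $\chi=1$, with $\E[W]\le\E[W_\infty]=1$, yields $\E[J(W)]\le1/\{A(A-1)\}$.

For $a\in\RR$, define
\begin{equation*}
 f_a(e^x)=\frac{P_\infty(\min(x,a))\,\{1-P_\infty(\max(x,a))\}}{p_\infty(x)}.
\end{equation*}
This function is bounded on $(0,A]$, and it solves $wf_a'(w)-k(w-1)f_a(w)=\mathbf 1(w\le e^a)-P_\infty(a)$ for $w\neq e^a$. Hence \eqref{eq:parts} gives
\begin{equation}\label{eq:stein}
 P_n(a)-P_\infty(a)=\E[Wf_a(W)J(W)].
\end{equation}
The density of $W_\infty$ at $w$ is $p_\infty(\log w)/w$. It is log-concave, with standard deviation $k^{-1/2}$. Lemma~\ref{lem:logconcave} therefore gives
\begin{equation}\label{eq:factor}
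 0\le wf_a(w)\le k^{-1/2},\qquad w>0.
\end{equation}
So \eqref{eq:stein} is at most $k^{-1/2}\E[J(W)]\le\delta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:unbiased}}\label{app:unbiased}

\begin{proof}
By the stochastic ordering, the three differences
\begin{equation*}
 b=\E[R_{k,\infty}]-\E[R_{k,n}],\quad b_+=\E[W_\infty^{1/2}]-\E[W^{1/2}],\quad b_-=\E[W^{-1/2}]-\E[W_\infty^{-1/2}]
\end{equation*}
are non-negative. As $2\sinh(x/2)-x$ is increasing, we also have $b\le b_++b_-$. Apply \eqref{eq:parts} with $f(w)=w^{-1/2}$, and subtract the gamma identity $(k-\frac12)\E[W_\infty^{-1/2}]=k\,\E[W_\infty^{1/2}]$. Together with \eqref{eq:chi} for $\chi(w)=w^{1/2}$, this gives
\begin{equation*}
 kb_++(k-\tfrac12)b_-=\E[W^{1/2}J(W)]\le\frac{3\,\E[W_\infty^{3/2}]}{2A(A-1)}\le\frac2{A(A-1)}.
\end{equation*}
Here $\E[W_\infty^{3/2}]\le\E[\Gamma_1^{3/2}]<4/3$ by Jensen's inequality. Hence $b\le4\delta/\sqrt k$. Shifting the unimodal density $p_\infty$ by $b$ moves it by at most $b\,p_\infty(0)\le2\delta$ in total variation. The result follows from Theorem~\ref{thm:upper} and the triangle inequality.
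\end{proof}

\subsection{Preliminaries for results in Section~\ref{sec:limits}}

\begin{lemma}[Leading error term]\label{lem:expansion}
Let
\begin{equation*}
 \psi(x)=\frac13\left\{(e^x-1)^2+\frac{2(e^x-1)}k+\frac{2(k+1)}{k^2}\right\}.
\end{equation*}
Along any sequence of pairs $(k,n)$ with $\mu\to0$,
\begin{equation*}
 \sup_{a\in\RR}\,\bigl|P_n(a)-P_\infty(a)-\varepsilon\,p_\infty(a)\psi(a)\bigr|=o(\mu).
\end{equation*}
\end{lemma}

\begin{proof}
Put $Y=k(W_\infty-1)^2$, so that $\E[Y]=1$ and $\E[Y^2]\le9$. Let
\begin{equation*}
 \Lambda=\frac{(p_n/p_\infty)(R_{k,\infty})}{1-\varepsilon(W_\infty^2-1)}\quad\text{if }W_\infty<A,
\end{equation*}
and $\Lambda=0$ otherwise. Then \eqref{eq:stein} reads $P_n(a)-P_\infty(a)=\varepsilon\,\E[W_\infty f_a(W_\infty)Y\Lambda]$.

We first show that $\E[Y|\Lambda-1|]\to0$. Theorem~\ref{thm:upper} and the bound $\varepsilon\,\E|W_\infty^2-1|\le\sqrt5\,\mu$ imply that $\Lambda\to1$ in probability. Since $\Lambda\ge0$, the Cauchy--Schwarz inequality gives $\E[Y(1-\Lambda)_+]\to0$. Next, use the equality in \eqref{eq:chi} with $\chi=1$, and then the inequality with $\chi(w)=(w-1)_+$. By the stochastic ordering,
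\begin{equation*}
 \E[Y\Lambda]=\frac{\E[J(W)]}\varepsilon=\E[W]+\E[(W-1)J(W)]
 \le1+\frac{2\,\E[W_\infty(W_\infty-1)_+]}{A(A-1)}\le1+6\mu.
\end{equation*}
Hence $\E[Y|\Lambda-1|]=\E[Y\Lambda]-1+2\,\E[Y(1-\Lambda)_+]\to0$.

By \eqref{eq:factor}, replacing $\Lambda$ by one therefore costs $o(\mu)$, uniformly in $a$. Hoeffding's covariance identity gives
\begin{equation*}
 \E[W_\infty f_a(W_\infty)Y]=\Cov\left\{\mathbf 1(R_{k,\infty}>a),\tfrac k3(W_\infty-1)^3\right\}
 =\int_a^\infty\left\{\frac k3(e^x-1)^3-\frac2{3k}\right\}p_\infty(x)\dd x.
\end{equation*}
Direct differentiation shows that the last integrand is $-(p_\infty\psi)'(x)$.
\end{proof}

Let $\phi$ be the standard normal density. As $k\to\infty$,
\begin{equation}\label{eq:normal}
 k^{-1/2}p_\infty(z/\sqrt k)\to\phi(z),\qquad
 \sqrt k\,(p_\infty\psi)(z/\sqrt k)\to\tfrac13(z^2+2)\phi(z),
\end{equation}
uniformly in $z\in\RR$. On bounded sets this follows from Stirling's formula, and \eqref{eq:envelope} controls the tails.

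We also need the spacing of the centres $\theta_m=h(u_{k,m})$, which decrease to $-\infty$. Treating $m$ as real, we have $\mathrm d\theta_m/\mathrm dm=-\{(m+\frac12)(m-k+\frac12)\}^{-1/2}$. Hence
\begin{equation}\label{eq:mesh}
 0<\sqrt k\,(\theta_m-\theta_{m+1})\le(n-k+\tfrac12)^{-1/2},\qquad m\ge n.
\end{equation}

The next lemma eliminates the unknown scale, plotting positions and reference distribution. It is an approximate form of the cancellation conditions of additive conjoint measurement \citep{krantz1971}. Write $F_m(s)=\Pr(Q_{k,m}\le s)$.

\begin{lemma}[Four-point inequality]\label{lem:four}
Suppose that a standardisation has error $\Delta$. Let $m\ge n$ and $s,t\in(0,1)$ be such that $F_n$ and $F_m$ take values in $(2\Delta,1-2\Delta)$ at $s$ and $t$. Then
\begin{multline*}
 P_\infty^{-1}\{F_n(s)-2\Delta\}+P_\infty^{-1}\{F_m(t)-2\Delta\}\\
 \le P_\infty^{-1}\{F_n(t)+2\Delta\}+P_\infty^{-1}\{F_m(s)+2\Delta\}.
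\end{multline*}
If $L=P_\infty$, the inequality holds with $\Delta$ in place of $2\Delta$.
\end{lemma}

\begin{proof}
As $g$ is strictly increasing,
\begin{equation}\label{eq:approx}
 |F_l(r)-L\{g(r)-c_l\}|\le\Delta,\qquad l\ge n,\quad 0<r<1.
\end{equation}
If $L=P_\infty$, then $g(s)+g(t)-c_n-c_m$ lies between the two sides of the inequality with $\Delta$. This proves the last assertion.

For general $L$, suppose that the inequality fails. Then there are real numbers with $x_1+x_2=x_3+x_4$ and
\begin{align*}
 P_\infty(x_1)&<F_n(s)-2\Delta, & P_\infty(x_2)&<F_m(t)-2\Delta,\\
 P_\infty(x_3)&>F_n(t)+2\Delta, & P_\infty(x_4)&>F_m(s)+2\Delta.
\end{align*}
Keeping $k$, $n$ and $m$ fixed, let $n',m'\to\infty$ with $m'/n'\to e^{x_4-x_1}$. Put $s'=ke^{x_1}/n'$ and $t'=ke^{x_3}/n'$. By the gamma limit, $F_{n'}(s')$, $F_{m'}(t')$, $F_{n'}(t')$ and $F_{m'}(s')$ converge to $P_\infty(x_1),\dots,P_\infty(x_4)$ respectively. For large $n'$, \eqref{eq:approx} and the monotonicity of $L$ therefore give
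\begin{align*}
 g(s')-c_{n'}&<g(s)-c_n, & g(t')-c_{m'}&<g(t)-c_m,\\
 g(t')-c_{n'}&>g(t)-c_n, & g(s')-c_{m'}&>g(s)-c_m.
\end{align*}
The sum of the first row contradicts the sum of the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
\textit{Step 1: a common lower bound.} Consider a sequence with $n-k\to\infty$, in which $k$ is either fixed or divergent. Then $\mu=\mu_{k,n}\to0$. Take standardisations with errors $\Delta=O(\mu)$; larger errors need not be considered for a lower bound. Choose $m>n$ so that $d=\theta_n-\theta_m=O(k^{-1/2})$, and apply Lemma~\ref{lem:four} with $s=u_{k,m}$ and $t=u_{k,n}$. The four probabilities are
\begin{equation*}
 F_n(s)=P_n(-d),\quad F_m(t)=P_m(d),\quad F_n(t)=P_n(0),\quad F_m(s)=P_m(0),
\end{equation*}
and they stay away from zero and one. The rescaled densities $k^{-1/2}p_\infty(\cdot/\sqrt k)$ converge locally uniformly to a positive continuous function. So, for $l\in\{n,m\}$ and $x=O(k^{-1/2})$, Lemma~\ref{lem:expansion} gives
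\begin{equation*}
 P_\infty^{-1}\{P_l(x)\pm2\Delta\}=x+\varepsilon_l\psi(x)\pm\frac{2\Delta}{p_\infty(x)}+o(\mu/\sqrt k).
\end{equation*}
The terms $-d$ and $d$ cancel in Lemma~\ref{lem:four}, which leaves
\begin{multline}\label{eq:contrast}
 \varepsilon_n\{\psi(-d)-\psi(0)\}+\varepsilon_m\{\psi(d)-\psi(0)\}\\
 \le2\Delta\left\{\frac1{p_\infty(-d)}+\frac2{p_\infty(0)}+\frac1{p_\infty(d)}\right\}+o(\mu/\sqrt k).
\end{multline}
If $L=P_\infty$, the factor $2\Delta$ may be replaced by $\Delta$.

\textit{Step 2: divergent rank.} Let $k\to\infty$ and $z=\sqrt{2(1+\omega)}$. By \eqref{eq:mesh}, we can choose $m$ so that $\sqrt k\,d\to z$. As a function of $\theta$, the quantity $\varepsilon=(e^{-2\theta}-1)^{-1}$ has logarithmic derivative $2(1+\varepsilon)$. Thus
\begin{equation*}
 0\le\log(\varepsilon_n/\varepsilon_m)\le2(1+\varepsilon_n)d=O(k^{-1/2}+\mu)\to0.
\end{equation*}
The left side of \eqref{eq:contrast} is therefore asymptotic to $2z^2\mu/(3\sqrt k)$. Using \eqref{eq:normal} and $e^{z^2/2}=1/\omega$, we obtain
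\begin{equation*}
 \liminf\frac{2\Delta}\mu\ge\frac{z^2}{3\sqrt{2\pi}\,(1+e^{z^2/2})}=\kappa.
\end{equation*}
The same holds with $\Delta$ in place of $2\Delta$ when $L=P_\infty$. These are the lower bounds in (b).

\textit{Step 3: fixed rank.} Let $k\ge2$ be fixed and take $m=2n$. Then $d\to\log2$ and $\varepsilon_m/\varepsilon_n\to1/4$. The left side of \eqref{eq:contrast}, divided by $\varepsilon_n$, converges to
\begin{equation*}
 \frac13\left(\frac14-\frac1k\right)+\frac1{12}\left(1+\frac2k\right)=\frac{k-1}{6k}>0.
\end{equation*}
Hence $\liminf_{n\to\infty}\err_{k,n}/\mu_{k,n}>0$.

\textit{Step 4: all ranks and sample sizes.} The upper bound in (a) follows from Theorem~\ref{thm:upper}, because $\mu_{k,m}\le\mu_{k,n}$ for $m\ge n$. Suppose that the lower bound fails, so that $\err_{k,n}/\mu_{k,n}\to0$ along a sequence of pairs with $2\le k\le n$, not necessarily distinct. For every integer $i\ge0$, we have $\err_{k,n+i}\le\err_{k,n}$ by definition, and $\mu_{k,n+i}\ge\mu_{k,n}/\{4(1+2i)^2\}$ by \eqref{eq:mu}. Replacing $n$ by $n+i$, with $i\to\infty$ sufficiently slowly, we may thus assume that $n-k\to\infty$. Along a subsequence, $k$ is either divergent or constant. This contradicts Step~2 or Step~3.

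\textit{Step 5: attainment in (b).} Put $b_m=2(1+\omega)\mu_{k,m}/(3\sqrt k)$. With the stated plotting positions, the residual has distribution function $P_m(\cdot-b_m)$. Lemma~\ref{lem:expansion} and \eqref{eq:normal} give, uniformly in $m\ge n$ and $z\in\RR$,
\begin{equation*}
 P_m(z/\sqrt k-b_m)-P_\infty(z/\sqrt k)=\tfrac13\mu_{k,m}(z^2-2\omega)\phi(z)+o(\mu_{k,n}).
\end{equation*}
The extreme values of $\frac13(z^2-2\omega)\phi(z)$ are $-\kappa$, at $z=0$, and $\kappa$, at $z^2=2(1+\omega)$. So $L=P_\infty$ gives error $\{\kappa+o(1)\}\mu_{k,n}$. Now take $L=\frac12\{P_\infty+P_n(\cdot-b_n)\}$. The coefficient $\mu_{k,m}$ is then replaced by $\mu_{k,m}-\frac12\mu_{k,n}$, whose modulus is at most $\frac12\mu_{k,n}$. This gives error $\{\frac12\kappa+o(1)\}\mu_{k,n}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:unique}}\label{app:unique}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:upper}. For necessity, put $\tilde g=g\circ h^{-1}$. Fix a compact interval $\mathcal I\subset(-\infty,0)$, choose $\rho\in(0,1)$ with $h(\rho)>\max\mathcal I$, and let $n=\lceil k/\rho\rceil$. Take plotting positions and references $L$, depending on $k$, whose error tends to zero. By \eqref{eq:mesh}, there are sizes $m(t)\ge n$ such that $\sqrt k\,(\theta_{m(t)}-t)\to0$ uniformly in $t\in\mathcal I$. For each fixed $z$, Theorem~\ref{thm:upper}, \eqref{eq:normal} and \eqref{eq:approx} give
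\begin{equation*}
 L\bigl\{\tilde g(t+z/\sqrt k)-c_{m(t)}\bigr\}\to\Phi(z),\qquad\text{uniformly in }t\in\mathcal I.
\end{equation*}
Fix $\eta>0$, and compare $z=0$ and $z=1$ at a point $s$ with $z=-\eta$ and $z=1+\eta$ at a point $t$. Since $L$ is non-decreasing, for large $k$ and all $s,t\in\mathcal I$,
\begin{equation*}
 \tilde g\left(s+\frac1{\sqrt k}\right)-\tilde g(s)<\tilde g\left(t+\frac{1+\eta}{\sqrt k}\right)-\tilde g\left(t-\frac\eta{\sqrt k}\right).
\end{equation*}
Let $[s,s+r]$ and $[t,t+r]$ lie in the interior of $\mathcal I$, and let $\eta$ be small. Sum the inequality over $\lfloor r\sqrt k\rfloor$ adjacent intervals on each side. Letting $k\to\infty$ and then $\eta\to0$ gives $\tilde g(s+r)-\tilde g(s)\le\tilde g(t+r)-\tilde g(t)$. By symmetry, equality holds. A continuous function whose increments depend only on the length of the interval is affine, and $\mathcal I$ was arbitrary.
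\end{proof}

\subsection{Proof of Theorem~\ref{thm:joint}}\label{app:joint}

The lower bound uses Kendall's tau, which rank-wise transformations cannot change. Exact formulae and dependence orderings for pairs of order statistics were obtained by \citet{averous2005}. We need a uniform lower bound on the change in tau with the sample size.

\begin{proof}[Proof of (a)]
Put $j=\lfloor k/2\rfloor$, and let $\tau_m$ be Kendall's tau for $(Q_{j,m},Q_{k,m})$. If $(X,Y)$ and $(X',Y')$ are independent copies of the plotted ordinates at these two ranks, then $\tau_m=4\Pr(X\le X',Y\le Y')-1$. Given either copy, this is a band event for the other. Changing the sample size in one copy at a time shows that
\begin{equation}\label{eq:tau}
 |\tau_m-\tau_n|\le8\,\mathcal S_{k,n},\qquad m\ge n.
\end{equation}

Merge two independent uniform samples of size $m$, and label their points $+1$ and $-1$ respectively. Let $S_i$ be the sum of the labels of the $i$ smallest points. The first sample has the smaller $i$-th order statistic exactly when $S_{2i-1}>0$. With $K=2k-1$, it follows that
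\begin{equation*}
 \tau_m=\E[\sgn(S_{2j-1})\sgn(S_K)]=\E[\varphi(|S_K|)],\qquad
 \varphi(s)=\E[\sgn(S_{2j-1})\mid S_K=s].
\end{equation*}
Given $S_K$, the first $K$ labels are in uniformly random order. This defines $\varphi$ for all odd $s$ with $|s|\le K$, and shows that $\varphi$ is odd, non-decreasing and free of $m$. Let $T$ and $T'$ be independent copies of the modulus of a sum of $K$ independent random signs. Then $\tau_m\to\tau_\infty:=\E[\varphi(T)]$ as $m\to\infty$.

For $m=n$, put $r=2n-K$. The likelihood ratio of $|S_K|$ with respect to $T$ is
\begin{equation*}
 \lambda(s)=2^K\binom r{(r-s)/2}\Big/\binom{2n}n,\qquad s=1,3,\dots,K,
\end{equation*}
which is zero for $s>r$. If $s\le r$ and $s+2\le K$, then
\begin{equation*}
 \frac{\lambda(s+2)}{\lambda(s)}=1-\frac{2(s+1)}{r+s+2}\le e^{-(s+1)/n}.
\end{equation*}
Hence $\lambda(t)\le\lambda(s)\exp\{-(t^2-s^2)/(4n)\}$ for $s<t\le K$. Define
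\begin{equation*}
 B_n(s,t)=\{\varphi(t)-\varphi(s)\}_+\left(1-e^{-(t^2-s^2)/(4n)}\right)_+,
\end{equation*}
and define $B_k$ in the same way, with $k$ in place of $n$. Since $\E[\lambda(T)]=1$,
\begin{align*}
 \tau_\infty-\tau_n&=\E\bigl[\{\varphi(T')-\varphi(T)\}\{\lambda(T)-\lambda(T')\}\mathbf 1(T<T')\bigr]\\
 &\ge\E[\lambda(T)B_n(T,T')]\;\ge\;\E[B_n(T,T')]\;\ge\;\frac kn\,\E[B_k(T,T')].
\end{align*}
The second inequality is Chebyshev's association inequality, as $\lambda$ and $B_n(\cdot,t)$ are both non-increasing. The third follows from the concavity of $1-e^{-x}$.

It remains to bound $\beta_k=\E[B_k(T,T')]$ away from zero. When $S_K=1$ there are $k-1\ge j$ negative labels, so $\varphi(1)<1=\varphi(K)$. Hence $\beta_k>0$ for each $k\ge2$. Now let $k\to\infty$ and $s/\sqrt K\to z$. Given $S_K=s$, the hypergeometric central limit theorem shows that $S_{2j-1}/\sqrt K$ is asymptotically normal with mean $z/2$ and variance $1/4$. Thus $\varphi(s)\to2\Phi(z)-1$. As $B_k$ is bounded, for independent standard normal variables $Z$ and $Z'$ we have
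\begin{equation*}
 \beta_k\to2\,\E\left[\{\Phi(|Z'|)-\Phi(|Z|)\}_+\left(1-e^{-(Z'^2-Z^2)/2}\right)_+\right]>0.
\end{equation*}
So $\inf_{k\ge2}\beta_k>0$, and letting $m\to\infty$ in \eqref{eq:tau} proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
We may assume that $k\le n/2$. It suffices to show that every band has probabilities differing by $O(k/n)$ under $(R_{j,n})_{j\le k}$ and $(R_{j,\infty})_{j\le k}$.

Put $N=n+\frac12$, $X=NQ_{k,n}$ and $V_j=Q_{j,n}/Q_{k,n}$ for $j\le k$. Then $V_1,\dots,V_{k-1}$ are the order statistics of $k-1$ uniform variables, and are independent of $X$ \citep{david2003}. Taking $\Gamma_k$ independent of $V=(V_j)_{j\le k}$, the vector $(V_j\Gamma_k)_{j\le k}$ has the law of the first $k$ Poisson points.

The ratio of the densities of $X$ and $\Gamma_k$ is $n!\,e^x(1-x/N)_+^{n-k}/\{(n-k)!\,N^k\}$, which is largest at $x=k+\frac12$. Since $n!\,e^nn^{-n-1/2}$ decreases in $n$, this maximum is at most $(1-k/n)^{-1/2}e^{1/(8n)}$. Hence
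\begin{equation}\label{eq:gammaTV}
 \TV(X,\Gamma_k)\le1-(1-k/n)^{1/2}e^{-1/(8n)}\le2k/n.
\end{equation}

By \eqref{eq:h}, we can write $R_{j,n}=\log(V_jX/j)+e_j$, where
\begin{equation*}
 |e_j|\le\frac{2|Q_{j,n}-j/N|}{\sqrt{1-j/N}}\le\zeta(X):=\frac{3(|X-k|+M)}N,\qquad M=\max_{j\le k}|kV_j-j|.
\end{equation*}
The expected Kolmogorov distance between the uniform distribution and the empirical distribution of $k-1$ uniform variables is $O(k^{-1/2})$ \citep{dkw1956}. So $\E[M]=O(\sqrt k)$.

Given $V$, the vector $(\log(V_jX/j))_{j\le k}$ lies in the band exactly when $y_-\le\log(X/k)\le y_+$, where
\begin{equation*}
 y_-=\max_j\{a_j-\log(kV_j/j)\},\qquad y_+=\min_j\{b_j-\log(kV_j/j)\}.
\end{equation*}
By \eqref{eq:gammaTV}, the probability of this event is within $2k/n$ of the limiting coverage. Adding the terms $e_j$ can change the outcome only if $\log(X/k)$ is within $\zeta(X)$ of $y_-$ or $y_+$. In bounding the probability of this, we may replace $X$ by $\Gamma_k$ at a further cost of $2k/n$. Split according to the integer part $i$ of $|\Gamma_k-k|/\sqrt k$, and apply \eqref{eq:envelope}. For $y=y_\pm$, this gives
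\begin{equation*}
 \Pr\bigl\{|\log(\Gamma_k/k)-y|\le\zeta(\Gamma_k)\bigm|V\bigr\}
 \le\sum_{i=0}^\infty\frac{6\{(i+1)\sqrt k+M\}}N\,\sqrt k\,e^{-i/2}.
\end{equation*}
The expectation of the right side is $O(k/n)$, which completes the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
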